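# Probabilistic Transitions: Sharp Hardness Results for Automata with Short Recall

Claude

*Autonomous unpublished manuscript*

## A Automata with Short Recall: The Results

This paper concerns repeated play against a known *Probabilistic Transitions Automaton* (*PTA*). Freund et al. [4] showed that the optimal payoff against an $n$-state *PTA* is $\mathcal{PSPACE}$-hard to approximate within $\Omega(1/\sqrt n)$. We prove hardness within a constant, for automata that remember only a fixed number of the player's actions, and we determine the games in which this hardness occurs. For penny-matching against an automaton that remembers one action, the threshold is exactly $0.1949\ldots$: every smaller constant error is $\mathcal{PSPACE}$-hard to achieve, and every larger one is achievable in polynomial time.

More formally, let $M=(Q,q_0,\gamma,\tau)$ be a *PTA* with $n=|Q|$. In state $q$ it plays $b=1$ with probability $\gamma(q)$ and $b=0$ otherwise. The player simultaneously plays $a\in\{0,1\}$, then sees $b$ and receives $G(a,b)$. The next state, which the player does not see, is drawn from $\tau(q,a,\cdot)$. Let $OPT_N$ be the optimal expected average payoff over $N$ rounds.[^1]

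We say that $M$ has *recall* $k$ if $Q=S\times\{0,1\}^k$, where the second coordinate holds the player's last $k$ actions and the first follows a Markov chain, the *hidden chain*, that does not depend on the player. With recall $0$ the player has no influence on $M$. Best-responding to the Bayesian prediction is then optimal, and simulation estimates its payoff within any constant.

Papadimitriou and Tsitsiklis [9] proved that computing the exact value of a partially observable Markov decision process is $\mathcal{PSPACE}$-complete. Hardness for constant error is also known for general processes; see [2, 3, 8] and the account in [6]. Indeed, an unrestricted *PTA* can repeat the test of [4] many times and then enter an absorbing state that rewards or punishes the player forever. We do not claim that amplification as new. It is unavailable with short recall, since the automaton can remember neither the player's messages nor its own verdict on them. The closest restricted result we know is that of Sabbadin, Lang and Ravoanjanahary [10], who prove $\mathcal{PSPACE}$-completeness of exact policy existence when actions only gather information about a static state. We know of no earlier sharp approximation threshold for automata with bounded recall.

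Let $\bar v$ be the largest entry of $G$, let $v$ be its minimax value in mixed strategies, and let $R$ be the largest entry minus the smallest. Call an action $a$ *$k$-dominant* if
$$G(a,b)-G(1-a,b)\ \ge\ k\,|G(a,0)-G(a,1)|\qquad\text{for both } b\in\{0,1\}.$$

**Theorem A.1** *Fix a game $G$ and $k\ge1$, and consider PTA's with recall $k$.*

1. *If some action is $k$-dominant, then always playing it is optimal, and $OPT_N$ is computable in polynomial time.*
2. *Otherwise, there is a constant $\epsilon>0$ such that approximating $OPT_N$ within $\epsilon$ is $\mathcal{PSPACE}$-complete.*
3. *If $k\ge 9$, then approximating $OPT_N$ is $\mathcal{PSPACE}$-complete for every constant error $0<\epsilon<(\bar v-v)/2-5R(\ln k)/k$.*

Since $v\le OPT_N\le\bar v$, error $(\bar v-v)/2$ is trivial to achieve. By part 3, every smaller constant error is already hard for some constant recall.[^2]

In penny-matching the payoff is $1$ if $a=b$ and $0$ otherwise. Let $h$ be the binary entropy function. Define $p_k\in(0,1/2)$ by $h(p_k)=2^{-k}$, so that $p_k=\Theta(2^{-k}/k)$, and put $\epsilon_k=1/4-p_k/2$.

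**Theorem A.2** *Fix $k\ge1$, and consider penny-matching against PTA's with recall $k$.*

1. *For all constants $p>p_k$ and $\delta>0$ with $p+\delta<1/2$, it is $\mathcal{PSPACE}$-hard to distinguish $OPT_N\ge1-p$ from $OPT_N\le1/2+\delta$. Hence approximating $OPT_N$ within any constant $\epsilon<\epsilon_k$ is $\mathcal{PSPACE}$-complete.*
2. *If $k=1$, then for every constant $\epsilon>\epsilon_1=0.1949\ldots$, $OPT_N$ can be approximated within $\epsilon$ in deterministic polynomial time.*
3. *For every $p<p_k$ there is a $\delta>0$ for which the two cases in part 1 can be distinguished in polynomial time. Moreover, error $1/4-\Omega(p_k)$ is achievable in polynomial time, with an absolute implied constant.*

The hardness statements hold for $N=n$, and the same instances work for every $N\ge n$. For $k\ge2$ the best polynomial-time error in penny-matching is $1/4-\Theta(2^{-k}/k)$ unless $\mathcal P=\mathcal{PSPACE}$. We do not know whether it equals $\epsilon_k$.

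The threshold also governs efficient play. Against recall $1$, the proof gives a polynomial-time strategy whose expected payoff falls short of $OPT_N$ by at most $1/2-p_1+\delta$, for any constant $\delta>0$. An efficient strategy with a guaranteed constant shortfall below $1/2-p_1=0.3899\ldots$ could be simulated to decide the problem in part 1, which would give $\mathcal{PSPACE}=\mathcal{BPP}$.

[^1]: Probabilities and payoffs are rational, $N$ is given in unary, errors are additive, and $\log$ is to base 2. The game, the recall and the error are fixed constants.

[^2]: If $\bar v=v$, one row of $G$ is constantly $\bar v$ and the problem is trivial. The non-triviality hypothesis in [4] should therefore be read as $\bar v>v$.

## B Renewable Keys: The Hardness Proof

In outline, the verdict is stored in what the player knows. The hidden chain draws a secret key, which the player can learn if the input is in the language and almost certainly cannot learn otherwise. Knowing the key raises the payoff. Using the key leaks information about it, but also lets the player read fresh random bits that an ignorant player partly misses. If the fresh secrecy exceeds the leak, the chain can replace the key by a new one, and the advantage lasts.

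The use of Arthur-Merlin games with a secretly chosen local test follows [4]. Balancing secrecy spent against secrecy generated is the idea behind the wire-tap channel [13] and the work of Gossner and Tomala [7] on repeated games. Our key delivery is a conditional disclosure of secrets [5], with labels in the style of Yao [14]. Our hashing argument follows Trevisan and Vadhan [12].

The player's *view* is the sequence of both sides' actions so far. Deterministic strategies suffice for optimality. Under such a strategy, conditioning on a view just conditions the automaton's randomness on giving the observed answers to the observed actions. Thus the posterior does not depend on the strategy. It is also a product over pieces of play that use independent randomness and ignore each other's actions.

A *stage* is a constant number $d$ of rounds, together with:

- a uniform key $\theta\in\{0,1\}^r$ and independent auxiliary randomness of finite support;
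- a rule giving the automaton's action in round $t$ as a function of the key, the auxiliary randomness, and the player's preceding $\min(k,t-1)$ actions;
- a *prescribed* sequence of actions $y(\theta)\in\{0,1\}^d$.

Let $z\in\{0,1\}^d$ be the automaton's answers to $y(\theta)$. The sequence $z$ is defined whatever the player actually does. Let $\alpha$ be the expected total payoff of $y(\theta)$, and let $\beta$ be the best expected total payoff of a player who is not told $\theta$. The *surplus* $\sigma$ is the minimum, over deterministic strategies of such a player with view $Y$, of
$$H(\theta,z\mid Y)-r\;=\;H(z\mid\theta,Y)-I(\theta;Y)\;=\;H(z\mid\theta)-I(\theta,z;Y).\tag{1}$$
When independent stages are concatenated, their values of $\alpha$ add, as do their values of $\beta$. The surplus is at least the sum of the surpluses. To see this, write the first entropy in (1) as the expectation of $-\log$ of the product posterior, and condition on the earlier stages.

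Fix a stage with $\sigma>0$. A *block* consists of $m$ independent copies of it. Its key has $rm$ bits, and we let $W\in\{0,1\}^{(r+d)m}$ list its $m$ pairs $(\theta,z)$.

**Lemma B.1** *For large $m$, one can find in time $2^{O(m)}$ a function $g:\{0,1\}^{(r+d)m}\to\{0,1\}^{rm}$ with the following property. For every deterministic strategy in a block, with view $Y$, the pair $(Y,g(W))$ is within total variation distance $2^{-\Omega(m)}$ of $(Y,U)$, where $U$ is uniform and independent of $Y$.*

**Proof:** Fix a rational $\eta$ with $0<4\eta\le\sigma$. The variable $-\log\Pr[W\mid Y]$ is a sum of $m$ terms, one per stage, each bounded by a constant. Given the earlier stages, each term has expectation at least $r+4\eta$. Call a value of $W$ *light* for $Y$ if its posterior probability is at most $2^{-(r+3\eta)m}$. By Azuma's inequality, $W$ is light except with probability $2^{-\Omega(m)}$.

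Call $g$ *good* if, for every possible view $Y$ and every $K\in\{0,1\}^{rm}$, the light values in $g^{-1}(K)$ have total posterior probability at most $(1+2^{-\eta m})2^{-rm}$. For a good $g$, the required distance is at most $2^{-\eta m}$ plus the probability that $W$ is not light.

We use the following inequality [1]. If $X$ is a sum of $t$-wise independent variables in $[0,1]$, with $t\ge4$ even, then
$$\Pr\big[|X-\mathbb EX|\ge A\big]\le 8\big((t\,\mathbb EX+t^2)/A^2\big)^{t/2}.$$
Draw $g$ from a $t$-wise independent family, and fix $Y$ and $K$. Let $X$ be $2^{(r+3\eta)m}$ times the light posterior mass in $g^{-1}(K)$. Then $\mathbb EX\le2^{3\eta m}$. Taking $A=2^{2\eta m}$ shows that $(Y,K)$ violates goodness with probability at most $8(2t^22^{-\eta m})^{t/2}$.

There are at most $2^{(2d+r)m}$ pairs $(Y,K)$, so a good $g$ exists for a constant $t$ with $\eta t/2>2d+r$. As the family, take polynomials of degree less than $t$ over $GF(2^{(r+d)m})$, with outputs truncated to $rm$ bits. It has $2^{O(m)}$ members, and each can be tested in time $2^{O(m)}$. $\square$

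**Lemma B.2** *Suppose there is a stage with $\sigma>0$. For every $L\in\mathcal{PSPACE}$, there is a polynomial-time map from strings $x$ of length $\ell$ to PTA's with recall $k$ such that, for all $N\ge n$,*
$$x\in L\ \Rightarrow\ OPT_N\ge\alpha/d-O(1/\ell),\qquad x\notin L\ \Rightarrow\ OPT_N\le\beta/d+O(1/\ell).$$

**Proof:** Shamir's protocol [11] has public coins and perfect completeness. Letting the prover also supply the wire values of the verifier's circuit gives a polynomial-time computable 3CNF formula $\phi$ with the following property. Its variables are set in order, some by fair coins and the others by a prover who sees the earlier values. If $x\in L$, some prover always satisfies $\phi$. If $x\notin L$, every prover satisfies it with probability at most $1/2$. By repeating clauses, we make the number $J$ of clauses a power of two.

*A pass.* The chain secretly draws a uniform clause index $j$ and a uniform bit $s$. Every literal has an independent uniform one-bit label, drawn when its variable is reached. Each variable takes two rounds.

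1. The automaton plays a fair coin. The variable is set to this coin if it is a random variable of $\phi$, and to the player's action in this round otherwise.
2. The automaton plays the label of the literal that has just become true.

After the last variable, the automaton plays $j$ in binary. Then, for each literal of clause $j$, it plays the exclusive-or of $s$ and that literal's label. The chain need only store $j$, $s$, the labels of clause $j$, and the coin and labels of the current variable. None of these depends on the player, and recall $1$ suffices.

If clause $j$ is satisfied, the player learns $s$. If it is falsified, then $s$ is uniform given the view, because flipping $s$ and the labels of that clause preserves both the view and its probability. Until $j$ is announced, the view is independent of $j$. So if $x\notin L$, each pass falsifies its clause with probability at least $1/(2J)$, whatever happened earlier.

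*Delivering a key.* Each of the $rm$ bits of the first key is the exclusive-or of the bits $s$ of its own $2J\ell$ passes. The chain stores the running sums, and the resulting key is uniform. If $x\in L$, the player can learn it with certainty. If $x\notin L$, then except with probability $rm\,e^{-\ell}$, every key bit has a pass whose clause was falsified. This event is determined by the view, and on it the posterior of the key is uniform. Including one idle round at the start, delivery takes at most $m\ell^C$ rounds, for a constant $C$.

*Using the key.* The automaton next plays $B=\ell^{C+1}$ blocks. At the start of a block the chain draws that block's auxiliary randomness. At the end it computes $W$ and replaces the key by $g(W)$. Since $W$ records the answers to the *prescribed* actions, this update does not depend on the player.

Let $\xi=2^{-\Omega(m)}$ be the error in Lemma B.1, and choose $m=O(\log\ell)$ so that $B\xi\le1/\ell$. After the last block the chain restarts from scratch. It keeps a clock for the whole period and has $2^{O(m)}\,poly(\ell)=poly(\ell)$ states. We add unreachable states so that $n$ is at least $\ell$ times the period. Deliveries and the last incomplete period then occupy an $O(1/\ell)$ fraction of any $N\ge n$ rounds.

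*The case $x\in L$.* The player learns the first key and plays the prescribed actions. It thereby sees $W$ and can compute the next key, and so on. By Lemma B.1 and induction, every key is within distance $B\xi$ of uniform. The expected average payoff in every block is therefore at least $\alpha/d-O(1/\ell)$.

*The case $x\notin L$.* Fix a deterministic strategy and the history before the current period. Call a joint distribution of view and key *ideal* if the key is uniform and independent of the view. At the start of the first block, the true distribution is within $rm\,e^{-\ell}$ of an ideal one. Playing a block applies a randomized map to the pair (view, key). This map does not increase total variation distance, and by Lemma B.1 it sends an ideal distribution to within $\xi$ of an ideal one. So every block starts within $rm\,e^{-\ell}+B\xi=O(1/\ell)$ of an ideal distribution. From an ideal start, the expected average payoff in a block is at most $\beta/d$. $\square$

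It remains to design stages. In a *password stage*, the pairs $(y_t,z_t)$ are independent and identically distributed. The action $y_t$ is determined by its own key bits, and $z_t$ by $y_t$ and auxiliary randomness. Round $t$ is *open* if the player's preceding $\min(k,t-1)$ actions agree with $y$. The automaton plays $z_t$ in an open round. In any other round it plays a fresh *$q$-coin*, a bit that equals $1$ with probability $q\in(0,1)$.

Let $\mu=\max_a\Pr[y_t=a]<1$. A player without the key has no information about $y_t$ when choosing its $t$th action. Hence round $t$ is open with probability at most $\mu^{\min(k,t-1)}$, and the expected number of open rounds is at most $d\mu^k+1/(1-\mu)$.

The information $I(\theta,z;Y)$ is at most the expected Kullback-Leibler divergence of the answers, given $(\theta,z)$, from independent $q$-coins. By the chain rule only open rounds contribute to this divergence, each at most $\log(1/\min(q,1-q))$. So (1) gives
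$$\sigma\ \ge\ d\,H(z_t\mid y_t)-\Big(d\mu^k+\frac1{1-\mu}\Big)\log\frac1{\min(q,1-q)}.\tag{2}$$

**Proof of Theorem A.2, part 1:** Choose a rational $p'$ with $p_k<p'<p$. Use a password stage in which $y_t$ is uniform, $z_t$ differs from $y_t$ with probability $p'$, and $q=1/2$. By (2), $\sigma\ge d(h(p')-2^{-k})-2$, which is positive for large $d$. The prescribed actions give $\alpha/d=1-p'$. Without the key, each answer is uniform given the past, whether or not the round is open, so $\beta/d=1/2$. Lemma B.2 now gives the hardness.

For membership in $\mathcal{PSPACE}$, here and in Theorem A.1, evaluate the tree of views by depth-first backward induction as in [9]. The tree has depth $N$, and all probabilities have polynomially many bits. $\square$

**Proof of Theorem A.1:** *Part 1.* Let $a$ be $k$-dominant, and put $\Delta=|G(a,0)-G(a,1)|$. Draw in advance the hidden chain and the automaton's answer, in each round, to every possible window of $k$ actions. A sequence that deviates from $a$ in $j$ rounds changes at most $kj$ answers. These changes raise the total payoff of action $a$ by at most $kj\Delta$, while each deviation costs at least $k\Delta$. So constant play is optimal, and matrix multiplication computes its payoff.

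*Part 3.* Let $G(a^*,b^*)=\bar v$. Let $\rho$ be a power of $1/2$ with $(\ln k)/k\le\rho<2(\ln k)/k$. Then $\rho\le1/2$ and $(1-\rho)^k\le1/k\le\rho$. Use a password stage in which $y_t\ne a^*$ with probability $\rho$ and, independently, $z_t\ne b^*$ with probability $\rho$. Take a rational $q\in[\rho,1-\rho]$ within $\rho$ of the automaton's minimax strategy.

By (2),
$$\sigma\ge d\big(h(\rho)-\rho\log(1/\rho)\big)-\rho^{-1}\log(1/\rho),$$
which is positive for large $d$. We have $\alpha/d\ge\bar v-2\rho R$. Without the key, a round that is not open yields at most $v+\rho R$ in expectation. For $d\ge\rho^{-2}$ the expected fraction of open rounds is at most $2\rho$, so $\beta/d\le v+3\rho R$. Thus $(\alpha-\beta)/d\ge\bar v-v-5\rho R$, and Lemma B.2 applies.

*Part 2.* By Lemma B.2 it suffices to find a stage with $\alpha>\beta$ and $\sigma>0$. We obtain surplus from a two-round stage called a *$(\pi,q)$-probe*, where $\pi\le1/2$ is dyadic. Its key determines a bit $\vartheta$ that equals $1$ with probability $\pi$, and its prescribed actions are $(\vartheta,0)$. The first answer is a $q$-coin. The second is one of two further independent $q$-coins, selected by the player's first action. The view is independent of the key, and with probability at least $\pi$ the player selects the wrong coin. So a probe has $\sigma\ge\pi h(q)$.

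Suppose first that neither action is weakly dominant. Then some rational $q\in(0,1)$ makes the player indifferent between its actions, so a $(1/2,q)$-probe has $\alpha=\beta$. Consider also the one-round stage in which the automaton plays a uniform key bit and the prescribed action is the best reply. It has $\alpha>\beta$ and $\sigma=-1$. Concatenating it with more than $2/h(q)$ probes gives the required stage.

Now suppose that an action, say $0$, is weakly dominant but not $k$-dominant. Put $\Delta=|G(0,0)-G(0,1)|$ and $\kappa=\min_b(G(0,b)-G(1,b))$, so that $0\le\kappa<k\Delta$. Call the automaton's action *good* if it is the better one against action $0$, and *bad* otherwise. Choose a dyadic $\eta\in(0,1/2]$ with $4\eta R<k\Delta-\kappa$. Then choose a dyadic $\pi\in(0,1/4]$ so small that $\pi\le(1-\pi)\eta$ and $h(\pi)\le(1-\pi)h(\eta)$.

Consider the following stage of $k+1$ rounds. The key determines a bit $\vartheta$ that equals $1$ with probability $\pi$, and the prescribed actions are $(\vartheta,0,\dots,0)$. The first answer is a fixed $b$ attaining $\kappa$. The remaining $k$ answers are all good or all bad:

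- after first action $1$, they are good exactly when $\vartheta=1$;
- after first action $0$, they are good exactly when $\vartheta=0$ and an independent $\eta$-coin equals $1$.

Measure payoffs relative to playing $0$ throughout and receiving bad answers. Without the key, first action $0$ yields at best $(1-\pi)\eta k\Delta$. First action $1$ yields at best $\pi k\Delta-\kappa$, which is no more. The prescribed actions yield $(1-\pi)\eta k\Delta+\pi(k\Delta-\kappa)$. Hence $\alpha-\beta=\pi(k\Delta-\kappa)$.

With first action $1$, the quantity (1) equals $(1-\pi)h(\eta)-h(\pi)\ge0$. With first action $0$, comparison with an $\eta$-coin gives $I(\theta;Y)\le\pi\log\frac1{1-\eta}\le2\pi\eta$. So $\sigma\ge-2\pi\eta$.

Append a $(4\pi\eta,1/2)$-probe. It has surplus at least $4\pi\eta$. Always playing $0$ is optimal in it, so it has $\beta-\alpha\le4\pi\eta R$. The concatenation therefore has $\sigma>0$ and $\alpha>\beta$. $\square$

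## C Short Segments: A Matching Algorithm

We now prove parts 2 and 3 of Theorem A.2. The algorithm cuts play into segments of logarithmic length and solves each one twice by brute force, once for a player who is told the hidden state at its start and once for a player who is not. These two values bracket the optimum. The main task is to show that they cannot be too far apart. The reason is that an informed player who rarely errs has a transcript of low entropy, and an uninformed player sees pieces of this transcript whenever their last $k$ actions happen to agree.

More formally, a *segment* starts from a hidden state $X$ with a known distribution. The player chooses an initial window of $k$ actions and then plays $T$ rounds. Let $c$ be the optimal expected average payoff if the player is first told $X$, and let $s$ be the optimum if it is not. Then $c\ge s\ge1/2$.

**Lemma C.1** *For every $k\ge1$ and $\nu\in(0,1)$,*
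$$s-\frac12\ \ge\ \frac\nu3\left(\Big(\frac{1-\nu}2\Big)^k-h(1-c)-\frac{\log n}T\right).\tag{3}$$
*If $k=1$, then also*
$$c-s\ \le\ \frac12-p_1+\frac{\log n}T.\tag{4}$$

**Proof:** In this proof actions are written as $\pm1$. Draw in advance the *environment*, consisting of the hidden chain and the automaton's answer to every window in every round. We run two players in this one environment.

The first is a deterministic optimal informed player, with actions $y_t$ and answers $z_t$. Put $Z_t=(X,z_1,\dots,z_t)$, and note that $Z_{t-1}$ determines its actions through $y_t$. The second is a randomized uninformed player, specified below, with actions $a_t$, answers $b_t$, and view $Y_t$ after round $t$. The view includes its initial window, which it chooses uniformly. Let $O_t$ be the indicator that the two players' windows agree in round $t$. If $O_t=1$, then $b_t=z_t$.

*An entropy budget.* Given $Y_{t-1}$, the action $a_t$ is independent of the environment. Hence
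$$H(Z_t\mid Y_t)=H(Z_{t-1}\mid Y_{t-1})+H(z_t\mid Z_{t-1},Y_{t-1})-I(Z_t;b_t\mid Y_{t-1}).$$
Summing over $t$ and using $H(X)\le\log n$, we get
$$\sum_{t=1}^T I(Z_t;b_t\mid Y_{t-1})\ \le\ \log n+\sum_{t=1}^T H(z_t\mid Z_{t-1},Y_{t-1}).\tag{5}$$

*The information in one round.* Put $x_t=\mathbb E[b_t\mid Y_{t-1}]$ and $u_t=\mathbb E[O_tz_t\mid Y_{t-1}]$. We claim that
$$I(Z_t;b_t\mid Y_{t-1})\ \ge\ \mathbb E\Big[O_t-\frac{x_tu_t}{\ln2}+\frac{u_t^2}6\Big].\tag{6}$$
Fix a value of $Y_{t-1}$ and drop the subscripts. Let $\pi=\Pr[O=1]$ and $o=\mathbb E[b\mid O=0]$, with $o$ arbitrary if $\pi=1$. The pair $(O,Oz)$ is a function of $Z$. Write its mutual information with $b$ as an expected divergence, and apply Pinsker's inequality to the term $O=0$. This gives
$$I(Z;b)\ \ge\ \mathbb E\Big[O\log\frac2{1+xz}\Big]+\frac{(1-\pi)(x-o)^2}{2\ln2}.$$
Since $\ln(1+w)\le w-w^2/8$ for $-1<w\le1$, the right side is at least
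$$\pi-\frac{xu}{\ln2}+\frac{\pi x^2+(1-\pi)(x-o)^2}{8\ln2}.$$
We have $u=\pi x+(1-\pi)(x-o)$, so by convexity the last numerator is at least $u^2$. As $8\ln2<6$, this proves (6).

*Proof of (3).* In each round the uninformed player plays the sign of $x_t$ with probability $\nu$, and plays uniformly otherwise.[^3] Its expected payoff in round $t$ is $1/2+\nu\,\mathbb E|x_t|/2$. Since $s$ is optimal and $2/\ln 2<3$, we get $\sum_t\mathbb E|x_t|/\ln2\le3T(s-1/2)/\nu$.

Given the environment and the past, each action agrees with $y_t$ with probability at least $(1-\nu)/2$. Thus $\mathbb EO_t\ge((1-\nu)/2)^k$. Also $H(z_t\mid Z_{t-1},Y_{t-1})\le h(\Pr[z_t\ne y_t])$, and by concavity these terms sum to at most $Th(1-c)$. Substituting these bounds and $|u_t|\le1$ into (5) and (6) gives (3).

*Proof of (4).* Let $k=1$, $p=p_1$ and $\lambda=h'(p)=\log\frac{1-p}p$. Since $h(1/9)=\log9-8/3>1/2$, we have $p<1/9$. Hence $\lambda>3$ and $1-2p>7/9$.

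The uninformed player now draws $a_t\in\{-1,1\}$ with conditional mean $u_t$. We set $u_0=0$, so that this also describes the initial action $a_0$. The expected payoff in round $t$ is $1/2+\mathbb E[x_tu_t]/2$, so
$$\sum_{t=1}^T\frac{\mathbb E[x_tu_t]}{\ln 2}\ \le\ 3T\Big(s-\frac12\Big).\tag{7}$$

Let $Y^-$ be $Y_{t-1}$ with the last action $a_{t-1}$ deleted. The answer $b_{t-1}$ does not depend on $a_{t-1}$. So given $Y^-$, the action $a_{t-1}$ has mean $u_{t-1}$ and is independent of the environment. Put
$$w_t=\mathbb E[y_t\mid Y^-],\qquad \zeta_t=\mathbb E[z_t\mid Y^-],\qquad \chi_t=\zeta_t-(1-2p)w_t.$$

We first bound the right side of (5). Let $e_t=\Pr[z_t\ne y_t\mid y_t,Y^-]$. Then $\chi_t=-2\,\mathbb E[y_t(e_t-p)\mid Y^-]$, so $\mathbb E\chi_t^2\le4\,\mathbb E(e_t-p)^2$. Since $h''\le-4$, we have $h(e)\le1/2+\lambda(e-p)-2(e-p)^2$ for all $e\in[0,1]$. Therefore
$$H(z_t\mid Z_{t-1},Y_{t-1})\ \le\ \mathbb E\,h(e_t)\ \le\ \frac12+\lambda\big(\Pr[z_t\ne y_t]-p\big)-\frac{\mathbb E\chi_t^2}6.\tag{8}$$

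Next we show that this strategy's windows agree with the informed player's almost half the time. For $a=\pm1$, let $u^{(a)}=\mathbb E[\mathbf 1\{y_{t-1}=a\}\,z_t\mid Y^-]$. Then
$$u_t=u^{(a_{t-1})},\qquad u^{(1)}+u^{(-1)}=\zeta_t,\qquad |u^{(1)}-u^{(-1)}|\le1.$$
Hence $\mathbb E[u_t\mid Y^-]$ is within $|u_{t-1}|/2$ of $\zeta_t/2$. Since $O_{t+1}$ indicates that $a_t=y_t$, and $\mathbb E[y_t\mid Y_{t-1}]=w_t$, we obtain
$$\begin{aligned}
\mathbb EO_{t+1}-\frac12\ =\ \frac{\mathbb E[u_tw_t]}2\ &\ge\ \mathbb E\Big[\frac7{36}w_t^2-\frac{|w_t||\chi_t|}4-\frac{|w_t||u_{t-1}|}4\Big]\\
&\ge\ -\frac{\mathbb E[\chi_t^2+u_{t-1}^2]}6.
\end{aligned}\tag{9}$$
The last step uses $|wf|/4\le3w^2/32+f^2/6$ twice, together with $3/16<7/36$.

We have $\mathbb EO_1=1/2$. Substitute (6)–(9) into (5). The quadratic terms lost in (9) are covered by those gained in (6) and (8), and the terms $T/2$ cancel. What remains is
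$$-3T\Big(s-\frac12\Big)\ \le\ \log n+\lambda T(1-c-p).$$
Because $\lambda>3$ and $s\ge1/2$, this implies $c-1+p\le s-1/2+(\log n)/T$, which is (4). $\square$

[^3]: Ties are broken arbitrarily. The two strategies in this proof serve only to bound $s$; the algorithm does not compute them.

**Proof of Theorem A.2, parts 2 and 3:** Fix a small constant $\delta>0$ and let $T=\lceil(k+\log n)/\delta\rceil$. If $N\le(T+k)/\delta$, the tree of views has polynomial size, and we compute $OPT_N$ exactly.

Otherwise, cut play into consecutive pieces of $k+T$ rounds, with a remainder. The first $k$ rounds of a piece set the window, and the other $T$ form a segment. At most a $2\delta$ fraction of the rounds lie outside the segments. The distribution of the hidden state at the start of each segment does not depend on the player, and we compute it by matrix multiplication. We then compute that segment's values $c$ and $s$ by backward induction over $2^{O(T)}=poly(n)$ views.

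Let $\bar c$ and $\bar s$ be their averages over the segments. Then
$$\bar s-2\delta\ \le\ OPT_N\ \le\ \bar c+2\delta.\tag{10}$$
For the lower bound, play an optimal uninformed strategy in each segment; this takes polynomial time. For the upper bound, note that given the hidden state and the window at the start of a segment, the earlier history has no effect on that segment. Inequalities (3) and (4) remain true for $\bar c$ and $\bar s$, since $h$ is concave, and we have $(\log n)/T\le\delta$.

For part 2, output $(\bar c+\bar s)/2$. By (4) and (10), the error is at most $\epsilon_1+3\delta$. The same inequalities show that the strategy just described falls short of $OPT_N$ by at most $1/2-p_1+5\delta$.

For part 3, let $p<p_k$. Choose $\nu$ so that $2\eta:=((1-\nu)/2)^k-h(p)$ is positive. Then choose $\delta$ so small that
$$p+2\delta\le1/2,\qquad h(p+2\delta)+\delta\le h(p)+\eta,\qquad 4\delta<\nu\eta/3.$$
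If $OPT_N\ge1-p$, then (10) and (3) give $\bar s>1/2+4\delta$. If $OPT_N\le1/2+\delta$, then (10) gives $\bar s\le1/2+3\delta$. So $\bar s$ distinguishes the two cases.

Finally, take $\nu=1/(k+1)$, so that $(1-\nu)^k\ge1/e$. Either $\bar c\le1-p_{k+2}$, or else $h(1-\bar c)\le2^{-k}/4$ and (3) gives
$$\bar s-\frac12\ \ge\ \frac{(1/e-1/4)\,2^{-k}-\delta}{3(k+1)}.$$
For $\delta$ small in terms of $k$, both cases give $\bar c-\bar s\le1/2-\Omega(2^{-k}/k)$. By (10), the output $(\bar c+\bar s)/2$ then has error $1/4-\Omega(p_k)$. $\square$

## References

[1] Mihir Bellare and John Rompel. Randomness-efficient oblivious sampling. In *35th Annual Symposium on Foundations of Computer Science*, 1994.

[2] Dima Burago, Michel de Rougemont, and Anatol Slissenko. On the complexity of partially observed Markov decision processes. *Theoretical Computer Science*, 157(2):161–183, 1996.

[3] Anne Condon, Joan Feigenbaum, Carsten Lund, and Peter Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2):369–400, 1997.

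[4] Yoav Freund, Michael Kearns, Yishay Mansour, Dana Ron, Ronitt Rubinfeld, and Robert Schapire. Efficient algorithms for learning to play repeated games against computationally bounded adversaries. In *36th Annual Symposium on Foundations of Computer Science*, 1995. Appendix A, "Probabilistic Transitions: A Hardness Result."

[5] Yael Gertner, Yuval Ishai, Eyal Kushilevitz, and Tal Malkin. Protecting data privacy in private information retrieval schemes. *Journal of Computer and System Sciences*, 60(3):592–629, 2000.

[6] Noah Golowich, Ankur Moitra, and Dhruv Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[7] Olivier Gossner and Tristan Tomala. Secret correlation in repeated games with imperfect monitoring. *Mathematics of Operations Research*, 32(2):413–424, 2007.

[8] Christopher Lusena, Judy Goldsmith, and Martin Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 14:83–103, 2001.

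[9] Christos H. Papadimitriou and John N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[10] Régis Sabbadin, Jérôme Lang, and Nasolo Ravoanjanahary. Purely epistemic Markov decision processes. In *Proceedings of AAAI*, 2007.

[11] Adi Shamir. IP = PSPACE. *Journal of the ACM*, 39(4):869–877, 1992.

[12] Luca Trevisan and Salil Vadhan. Extracting randomness from samplable distributions. In *41st Annual Symposium on Foundations of Computer Science*, 2000.

[13] Aaron D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 54(8):1355–1387, 1975.

[14] Andrew C. Yao. How to generate and exchange secrets. In *27th Annual Symposium on Foundations of Computer Science*, 1986.
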